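# How Nearly the Epanechnikov Kernel Minimises Integrated Square Error among All Positive Kernels

Claude

*Autonomous unpublished manuscript*

**Summary.** Given $n$ observations from a density $f$ on the line, let $\hat K_0$ be the positive kernel whose estimate has least integrated square error. Its shape, width and position may all depend on $f$ and on the sample. Assume that $f''$ is square integrable. We show that $\hat K_0$ gains only order $n^{-1}$ over the positive kernel which minimises mean integrated square error, and we find the limit law of the gain. The Epanechnikov kernel with its cross-validatory window comes within $O_p(n^{-1})$ of $\hat K_0$ if and only if the energy of $f$ above frequency $t$ is $O(t^{-9/2})$. If this bound is relaxed by any factor tending to infinity, every data-driven positive kernel fails for some density. When the energy is $o(t^{-9/2})$, the best symmetric positive kernel beats the best Epanechnikov estimate by an amount distributed asymptotically as $n^{-1}Q\int f^2$. The law of $Q$ does not depend on $f$, and its mean is $1/66$.

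## 1. Introduction

Suppose $X_1,\dots,X_n$ are independent with density $f$ on $\mathbb R$, and let $P_n$ be their empirical measure. A kernel estimate of $f$ is a convolution
$$K*P_n(x)=n^{-1}\sum_i K(x-X_i).$$
We absorb the window into $K$, and call any square-integrable probability density a *positive kernel*. Let $\mathcal K$ be the class of positive kernels and $\mathcal K_s$ the subclass of symmetric ones. Integrated square error and its mean are
$$\Delta(K)\equiv\int(K*P_n-f)^2,\qquad M(K)\equiv E\Delta(K).$$

Hall and Marron [10] argued that a window should be judged against the one which minimises $\Delta$ rather than $M$. For a smooth kernel of fixed shape, they proved that the $M$-optimal window and the cross-validatory window both miss this minimum by order $n^{-1}$.

The shape of the kernel, however, is still chosen by the criterion which they set aside. The Epanechnikov kernel
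$$J_h(x)\equiv h^{-1}J(x/h),\qquad J(x)\equiv\tfrac34(1-x^2)_+,$$
is recommended because it minimises the leading term of $M$ (Bartlett [2]; Epanechnikov [6]). We ask what happens when the whole kernel is judged by $\Delta$. How much better than the Epanechnikov estimate could one do with a positive kernel designed in full knowledge of both $f$ and the sample?

Let $K_0$ minimise $M$ over $\mathcal K$, and let $\hat K_0$ and $\hat K_s$ minimise $\Delta$ over $\mathcal K$ and $\mathcal K_s$. Let $\hat h_0$ and $\hat h_c$ minimise $\Delta(J_h)$ and $CV(J_h)$ over all $h>0$, where
$$CV(K)\equiv\int(K*P_n)^2-\frac{2}{n(n-1)}\sum_{i\ne j}K(X_i-X_j)$$
is the criterion of Rudemo [16] and Bowman [4].

Since one free parameter is worth order $n^{-1}$, infinitely many might be worth far more. Indeed, if negative values are allowed then the infimum of $\Delta$ is zero. We shall prove that positivity alone keeps the total gain at order $n^{-1}$, provided $f''\in L^2$. Moreover, if $f$ has slightly more than $9/4$ derivatives then each step in the chain
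$$\Delta(J_{\hat h_c})\ \ge\ \Delta(J_{\hat h_0})\ \ge\ \Delta(\hat K_s)\ \ge\ \Delta(\hat K_0)$$
is of order $n^{-1}$ and has an explicit limit law. The middle step is the price of using the Epanechnikov shape. After multiplication by $n$, its limit has mean only $\frac1{66}\int f^2$. The index $9/4$ cannot be lowered, either for this estimate or for any other data-driven positive kernel.

The closest earlier result is Theorem 2.2 of [10], which treats the one-parameter problem. For that problem see also Stone [17] on first-order optimality, Hall and Marron [11, 12] on lower bounds, and Hall and Johnstone [9] on efficient estimation of $\hat h_0$. Watson and Leadbetter [18] found the exact minimiser of $M$ among signed kernels. Rigollet [15] and Dalelane [5] gave oracle inequalities for kernels with monotone Fourier transform, the benchmark being the least value of $M$ in that class. When this value is of order $n^{-4/5}$, the remainder in [5] is at best $n^{-9/10}$, apart from logarithms. Lerasle, Magalhães and Reynaud-Bouret [13] obtained first-order optimal selection from finite collections of kernels. We know of no previous second-order result for the class of all positive kernels, nor any study of $\hat K_0$.

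## 2. Results

Write $\|\cdot\|$ for the norm of $L^2(\mathbb R)$, and put
$$\mathcal Fg(t)\equiv\int e^{itx}g(x)\,dx,\quad \check g(x)\equiv g(-x),\quad g_h\equiv h^{-1}g(\cdot/h),\quad g^{[h]}\equiv h^{-1/2}g(\cdot/h).$$
Let $\phi\equiv\mathcal Ff$ and $\Phi(t)\equiv\int_{|v|>t}|\phi(v)|^2dv$. We use three conditions, in increasing order of strength:
$$\int t^4|\phi(t)|^2dt<\infty;\tag{2.1}$$
$$\Phi(t)=O(t^{-9/2})\quad\text{as }t\to\infty;\tag{2.2}$$
$$\Phi(t)=o(t^{-9/2})\quad\text{as }t\to\infty.\tag{2.3}$$
Condition (2.1) is assumed throughout. It says that $f$ has two weak derivatives in $L^2$, and it makes $f$ and $f'$ bounded and continuous. It is weaker than the smoothness condition of [10]. Condition (2.2) says that $f$ lies in the Besov space $B^{9/4}_{2,\infty}$, and (2.3) holds if, for example, $f'''\in L^2$. Set
$$\theta\equiv\int f^2,\qquad a\equiv\{15/(n\|f''\|^2)\}^{1/5},\qquad \beta\equiv1-n^{-1}.$$
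Thus $a$ is the classical window for $J$, and $a^5$ is a constant multiple of $n^{-1}$.

The windows $\hat h_0$ and $\hat h_c$ exist almost surely, because each criterion is continuous, diverges as $h\to0$, and approaches its limit at infinity from below. To define $\hat K_0$ and $\hat K_s$ for every sample, we allow them to have integral less than one. Lemma 3.5 shows that this does not alter the infima of $\Delta$, and that both integrals equal one with probability tending to one.

We now describe the limits. Let $e_0,e_1,\dots$ be the orthonormal Legendre polynomials on $[-1,1]$, extended by zero. With $\mathcal B$ a standard Brownian motion, put
$$W(g)\equiv\int_0^\infty\{g(x)+g(-x)\}\,d\mathcal B(x),\qquad Y_j\equiv W(J*e_j),\qquad Q\equiv\sum_{j\ge4}Y_j^2.$$
Note that $Y_j=0$ for odd $j$. Independently of $\mathcal B$, let $(Z_1,Z_2)$ be centred normal with the covariance matrix of $(f'(X_1)/\|f'\|,\ f''(X_1)/\|f''\|)$. Define
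$$S\equiv\theta^{1/2}Y_2+(\tfrac23)^{1/2}Z_2,\qquad T\equiv\theta^{1/2}W(e_2)+(\tfrac23)^{1/2}Z_2,$$
$$D\equiv-\tfrac35Se_2-\theta^{1/2}\sum_{j\ge4}Y_je_j.$$

Their empirical counterparts are built from
$$\nu_n(g)\equiv n^{-1}\sum_i\{g(X_i)-Eg(X_i)\},\qquad U_n(g)\equiv n^{-1}\sum_{i\ne j}g^\circ(X_i,X_j),$$
where $g^\circ(x,y)\equiv g(x-y)-Eg(x-X_2)-Eg(X_1-y)+Eg(X_1-X_2)$. The density $p\equiv f*\check f$ of $X_1-X_2$ is at most $\theta$, and so
$$U_n(\check g)=U_n(g),\qquad EU_n(g)^2\le2\theta\|g\|^2,\qquad E\nu_n(g)^2\le n^{-1}\|g\|^2\sup f.\tag{2.4}$$
By Lemma 3.1, $k(x)\equiv aK_0(ax)$ converges to $J(x)$. Put
$$Y_{nj}\equiv U_n\{(k*e_j)^{[a]}\},\qquad Z_{nj}\equiv n^{1/2}\nu_n(f^{(j)})/\|f^{(j)}\|,\qquad Q_n\equiv\sum_{j\ge4}Y_{nj}^2,$$
$$S_n\equiv Y_{n2}+(\tfrac23)^{1/2}Z_{n2},\qquad T_n\equiv U_n(e_2^{[a]})+(\tfrac23)^{1/2}Z_{n2},$$
$$D_n\equiv-\tfrac35S_ne_2-\sum_{j\ge4}Y_{nj}e_j.$$
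Lemma 3.4 shows that, in $\mathbb R^4\times L^2$,
$$(Z_{n1},S_n,T_n,Q_n,D_n)\xrightarrow{\mathscr D}(Z_1,S,T,\theta Q,D).\tag{2.5}$$

The theorems follow from one expansion of $\Delta$ about $K_0$. We give the argument here and leave the estimates to Sect. 3. For $K\in\mathcal K$ write $\delta\equiv K-K_0$, and let
$$q(g)\equiv E\|g*P_n\|^2=n^{-1}\|g\|^2+\beta\|g*f\|^2.$$
Lemma 3.1 provides a bounded function $s\ge0$, vanishing where $K_0>0$, such that
$$M(K)-M(K_0)=2\int Ks+q(\delta).\tag{2.6}$$
The first term is the effect of positivity. It penalises, linearly, any mass placed outside the support of $K_0$.

We do not attempt to control $\delta$ at very high frequencies. Fix an even Schwartz probability density $\rho$ whose Fourier transform vanishes outside $[-1,1]$, and let $\bar g\equiv g*\rho_\ell$ with $\ell\equiv a^{7/4}$. Define
$$B(K)\equiv 2n\int Ks+nq(\bar\delta),\qquad N(K)\equiv2n\int Ks+n\{\|\delta*P_n\|^2-\|\bar\delta*P_n\|^2\},$$
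$$d(x)\equiv a^{1/2}\bar\delta(ax),\qquad d_j\equiv\int de_j,\qquad \mu\equiv n^{1/2}\|f'\|\int\bar\delta(u)\sin u\,du.$$
Here $d$ measures the change of shape and width, and $\mu$ the change of position. Since $|\mathcal F\rho|\le1$, we have $N(K)\ge0$.

By Lemma 3.3, for each fixed $A$ and uniformly over $\{K\in\mathcal K:B(K)\le A\}$,
$$\begin{aligned}n\{\Delta(K)-\Delta(K_0)\}={}&\|d-D_n\|^2+\tfrac23(d_2+\tfrac35S_n)^2+(\mu-Z_{n1})^2+N(K)\\&-(Z_{n1}^2+\tfrac35S_n^2+Q_n)+o_p(1).\end{aligned}\tag{2.7}$$
The same lemma shows that for any random $\tilde K\in\mathcal K$,
$$\Delta(\tilde K)\le\Delta(K_0)+O_p(n^{-1})\quad\text{implies}\quad B(\tilde K)=O_p(1).\tag{2.8}$$
Hence (2.7) applies to $\hat K_0$ and $\hat K_s$. Its first four terms are nonnegative, and by Lemma 3.5 they can be made simultaneously small. They are therefore $o_p(1)$ at $\hat K_0$. For symmetric kernels $\mu=0$, and the same reasoning applies to the other three terms. Consequently
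$$\begin{aligned}n\{\Delta(K_0)-\Delta(\hat K_s)\}&=\tfrac35S_n^2+Q_n+o_p(1),\\ n\{\Delta(\hat K_s)-\Delta(\hat K_0)\}&=Z_{n1}^2+o_p(1),\end{aligned}\tag{2.9}$$
and $\|d-D_n\|\to0$ in probability at both minimisers. Finally, if $g$ is Lipschitz with compact support then for all $K\in\mathcal K$,
$$\Big|\int g^{[h]}(\delta-\bar\delta)\Big|\le2\sup\big|g^{[h]}-\overline{g^{[h]}}\big|\le C\,h^{-3/2}\ell\,\sup|g'|.\tag{2.10}$$
This is $O(a^{1/4})$ when $h=a$. Together with (2.5), these facts prove our first theorem.

**Theorem 2.1.** *Under condition* (2.1),
$$n\{\Delta(K_0)-\Delta(\hat K_0)\}\xrightarrow{\mathscr D}Z_1^2+\tfrac35S^2+\theta Q,$$
$$n\{\Delta(K_0)-\Delta(\hat K_s)\}\xrightarrow{\mathscr D}\tfrac35S^2+\theta Q.$$
*If $\hat K$ is either $\hat K_0$ or $\hat K_s$, and $g$ is Lipschitz with compact support, then*
$$a^{-1/2}\int g(x)\{a\hat K(ax)-aK_0(ax)\}\,dx\xrightarrow{\mathscr D}\int gD.$$

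We turn to the Epanechnikov family. Put $h(y)\equiv a\exp\{(10a/9)^{1/2}y\}$. Under (2.3), Lemma 3.6 gives, uniformly for bounded $y$,
$$n\{\Delta(J_{h(y)})-\Delta(K_0)\}=\tfrac53y^2+2yS_n+o_p(1),\tag{2.11}$$
$$n\{CV(J_{h(y)})-CV(J_a)\}=\tfrac53y^2+2y(S_n-T_n)+o_p(1).\tag{2.12}$$
By Lemma 3.7, the values of $y$ belonging to $\hat h_0$ and $\hat h_c$ are $O_p(1)$. They therefore equal $-\frac35S_n+o_p(1)$ and $-\frac35(S_n-T_n)+o_p(1)$. At these points (2.11) takes the values $-\frac35S_n^2+o_p(1)$ and $\frac35(T_n^2-S_n^2)+o_p(1)$, which may be compared with (2.9).

It remains to find the mean of $Q$. For $0\le x\le2$,
$$J*J(x)=\tfrac35-\tfrac34x^2+\tfrac38x^3-\tfrac3{160}x^5.$$
The $Y_j$ are the Legendre coefficients of $x\mapsto W\{J(x+\cdot)\}$. Hence
$$\sum_{j\ge0}EY_j^2=\int_{-1}^1\{\tfrac35+J*J(2x)\}\,dx=\tfrac{17}{10},\qquad EY_0^2=\int(2-|x|)\,J*J(x)\,dx=\tfrac{52}{35}.$$
Also $(xJ)'=-(9/10)^{1/2}e_2$ and $J*(xJ)'=\frac12\{x\,(J*J)\}'$. Using the identity $\|(xg)'\|=\|xg'\|$,
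$$EY_2^2=2\|J*e_2\|^2=\tfrac59\int x^2\{(J*J)'(x)\}^2dx=\tfrac{46}{231}.$$
Thus $EQ=\frac{17}{10}-\frac{52}{35}-\frac{46}{231}=\frac1{66}$, and we have proved the following.

**Theorem 2.2.** *Under condition* (2.3), *jointly,*
$$n\{\Delta(J_{\hat h_c})-\Delta(J_{\hat h_0})\}\xrightarrow{\mathscr D}\tfrac35T^2,$$
$$n\{\Delta(J_{\hat h_0})-\Delta(\hat K_s)\}\xrightarrow{\mathscr D}Q\int f^2,$$
$$n\{\Delta(\hat K_s)-\Delta(\hat K_0)\}\xrightarrow{\mathscr D}Z_1^2.$$
*The law of $Q$ does not depend on $f$, and $EQ=1/66$.*

Under (2.2), Lemmas 3.6 and 3.7 still give $\Delta(J_{\hat h_c})\le\Delta(K_0)+O_p(n^{-1})$. Conversely, Lemma 3.8 shows that no window achieves this unless (2.2) holds. In view of Theorem 2.1, we obtain an exact criterion.

**Theorem 2.3.** *Under condition* (2.1), *the following are equivalent:*

(a) *condition* (2.2) *holds;*

(b) $\Delta(J_{\hat h_c})-\inf_{K\in\mathcal K}\Delta(K)=O_p(n^{-1})$;

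(c) $\Delta(J_{\hat h_0})-\inf_{K\in\mathcal K}\Delta(K)=O_p(n^{-1})$.

One might hope to avoid (2.2) by estimating the shape of $K_0$. Lemma 3.9 and (2.8) show that this cannot be done. By a *data-driven positive kernel* we mean a sequence of measurable maps $\tilde K_n$ from the sample into $\mathcal K\subset L^2$, not depending on $f$.

**Theorem 2.4.** *Let $\tilde K_n$ be any data-driven positive kernel, and let $\Omega(t)\to\infty$ as $t\to\infty$. There is a compactly supported, twice continuously differentiable density $f$, with $\Phi(t)=O\{\Omega(t)t^{-9/2}\}$, for which*
$$n\{\Delta(\tilde K_n)-\inf_{K\in\mathcal K}\Delta(K)\}$$
*is not bounded in probability.*

### Remarks

*2.1. Window, Shape and Position.* The three limits in Theorem 2.2 have means
$$\tfrac65\theta+\tfrac25EZ_2^2,\qquad \tfrac1{66}\theta,\qquad EZ_1^2.$$
Shape therefore accounts for at most $5/401$, about $1.25\%$, of the mean limiting gap between $J_{\hat h_c}$ and $\hat K_s$. The laws of $\frac35S^2$ and $\frac35T^2$ are those obtained by inserting $J$ into Theorem 2.2 of [10], although $J$ is not smooth enough for that theorem to apply.

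*2.2. The Role of Positivity.* The Fourier transform of $P_n$ is nonzero almost everywhere. Hence the functions $K*P_n$, with $K$ signed and of unit integral, are dense in $L^2$, and the infimum of $\Delta$ over such kernels is zero.

Even on $\mathcal K$, the ratio $\Delta/M$ is not uniformly close to one. Let $K$ be uniform on the $\varepsilon$-neighbourhood of $\{\sum m_iX_i:m_i=1,\dots,L\}$. As $\varepsilon\to0$ and then $L\to\infty$, we have $\|K*P_n\|/\|K\|\to1$ almost surely, and so $\Delta(K)/M(K)\to n$. This is why (2.7) contains a term $N(K)$ which we bound only from below.

*2.3. The Index $9/4$.* The conclusion of [10] is that, with two derivatives, a data-driven window matches the order of error of the unattainable $M$-optimal window. Theorems 2.1, 2.3 and 2.4 show that the corresponding statement for kernels needs a further quarter of a derivative. The same index is the one at which $\int(f'')^2$ becomes estimable at rate $n^{-1/10}$; see Bickel and Ritov [3].

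*2.4. Scope.* The results are for one dimension and a fixed density. The means above are those of the limit laws, and convergence of moments is not asserted.

## 3. Lemmas

Throughout, $n$ is sufficiently large, and $c$ and $C$ are positive constants which may depend on $f$ and $A$. Put $\omega(u)\equiv\min(1,u^2)$, and fix $t_0\in(0,1]$ such that $|\phi|\ge\frac12$ on $[0,t_0]$. Let $\mathcal K^-$ be the closed convex set of nonnegative $K\in L^2$ with $\int K\le1$.

**Lemma 3.1.** *$M$ has a unique minimiser $K_0$ in $\mathcal K$, and $K_0$ is even. Put*
$$\kappa\equiv\mathcal FK_0,\qquad w\equiv1-\beta\kappa\in[0,2],\qquad V(u)\equiv\frac1{2\pi}\int(1-\cos tu)\,w(t)|\phi(t)|^2dt.$$
*There are constants $c_n$ and $\lambda_n\le-ca^2$ such that, with $s\equiv(V-c_n/n)_+$,*
$$K_0=(c_n-nV)_+,\qquad \psi\equiv n^{-1}K_0+\beta K_0*p-p=\lambda_n+s,\tag{3.1}$$
*and* (2.6) *holds. The function $v_n(x)\equiv a\{c_n-nV(ax)\}$ converges with two derivatives to $\frac34(1-x^2)$, uniformly on compact sets. The support of $k=(v_n)_+$ is $[-x_n,x_n]$, where $x_n\to1$, and $|\mathcal Fk(t)|\le C\min(1,t^{-2})$. For each $\varepsilon>0$,*
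$$s(u)\ge c_\varepsilon a^2\omega(u)\quad\text{when }|u|\ge(1+\varepsilon)a.\tag{3.2}$$

*Proof.* The functional $M(K)=q(K)-2\int Kp+\theta$ is continuous and strongly convex on $L^2$. It has a unique minimiser $K_0$ on $\mathcal K^-$, which is even because $M(\check K)=M(K)$. The gradient there is $2\psi$, so $\int(K-K_0)\psi\ge0$ for all $K\in\mathcal K^-$.

Let $\lambda_n\equiv\int K_0\psi$. Taking $K=0$ gives $\lambda_n\le0$, and letting $K$ range over $\mathcal K$ gives $\psi\ge\lambda_n$ almost everywhere. Both sides of the identity
$$\int K_0(\psi-\lambda_n)=\lambda_n\Big(1-\int K_0\Big)$$
must therefore vanish. Now $\psi=n^{-1}K_0+V-V_\infty$, where $V_\infty\equiv(2\pi)^{-1}\int w|\phi|^2$. This gives (3.1) with $c_n=n(\lambda_n+V_\infty)$.

Put $m\equiv1-\int K_0+\int\omega K_0$. If $c$ is small then, for every $u$, the inequality $1-\cos tu\ge c\,\omega(u)$ holds on at least two thirds of $[0,t_0]$. Since $1-\kappa(t)=1-\int K_0+\int(1-\cos tz)K_0(z)\,dz$, it follows that
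$$\int_0^{t_0}(1-\kappa)\ge cm,\qquad\int_0^{t_0}(1-\cos tu)\{1-\kappa(t)\}\,dt\ge cm\,\omega(u).$$
From $M(K_0)\le M(J_a)\le Ca^4$ we deduce that $m\le Ca^2$ and $\|K_0\|^2\le C/a$. The latter bound leaves mass at most $\frac12$ in some interval $[-ca,ca]$, so also $m\ge ca^2$.

As $1-\cos tu\le2(1+t^2)\omega(u)$, we obtain $w\le Ca^2(1+t^2)$ and, by (2.1),
$$ca^2\omega\le V\le Ca^2\omega.$$
The bound $\int(c_n-nV)_+\le1$ now forces $c_n\le C/a$, and so $K_0$ is supported in $[-Ca,Ca]$. Also $\lambda_n\le c_n/n-\frac12V(1)\le-ca^2$. Hence $\int K_0=1$, and (2.6) follows from (3.1).

Let $\sigma_n^2\equiv\int x^2k$, which is bounded away from zero and infinity. For each $t$ we have $a^{-2}w(t)-\frac12\sigma_n^2t^2\to0$. By dominated convergence and the definition of $a$,
$$v_n''(x)=-\tfrac{15}2\sigma_n^2+o(1)$$
uniformly on compact sets. Any subsequential limit of $k$ is therefore an Epanechnikov density $J_h$ with $3/(2h^3)=\frac{15}2\cdot h^2/5$, that is, with $h=1$. This proves the statements about $v_n$ and $x_n$.

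The total variation of $k'$ is bounded, which gives the Fourier bound. For $|u|\ge C_1a$ with $C_1$ large, (3.2) follows from $s\ge V/2$. For the remaining $u$ it follows from $s(ax)=(na)^{-1}\{-v_n(x)\}_+$. ∎

We record one consequence of (3.1). Suppose $\gamma$ is smooth and compactly supported, $\int\gamma=0$, and $g=\gamma*\check\gamma$. If $g^{[h]}$ is supported in $[-a/2,a/2]$, then
$$\int K_0\,g^{[h]}=-n\int Vg^{[h]}=\frac{nh^{1/2}}{2\pi}\int w(t)\,|\phi(t)|^2\,|\mathcal F\gamma(ht)|^2dt.\tag{3.3}$$

**Lemma 3.2.** *Put $m_2\equiv\int_{-a}^au^2\bar\delta(u)\,du$. For fixed $A$ and $\varepsilon>0$, uniformly over $\{B\le A\}$,*
$$\int_{|u|>(1+\varepsilon)a}\omega\,(|\delta|+|\bar\delta|)=O(a^3),\qquad\int_{|u|>a}\omega|\bar\delta|=o(a^{5/2}),\tag{3.4}$$
$$d_0=o(1),\qquad \tfrac12n^{1/2}\|f''\|\,m_2=(\tfrac23)^{1/2}d_2+o(1),\tag{3.5}$$
$$nq(\bar\delta)=\|d\|^2+\tfrac23d_2^2+\mu^2+o(1),\tag{3.6}$$
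$$|\mathcal F\bar\delta(t)|\le C\min\{a^{1/2},\,a^{5/2}(1+t^2)\}.\tag{3.7}$$

*Proof.* On $|u|>(1+\varepsilon/2)a$ we have $\delta=K$, and by (3.2) the integral of $\omega K$ over this set is $O(n^{-1}a^{-2})=O(a^3)$. If $|u|>(1+\varepsilon)a$ and $|z|\le\varepsilon a/2$, then $u-z$ lies in this set and $\omega(u)\le4\omega(u-z)$. The mass of $\rho_\ell$ on $|z|>\varepsilon a/2$ is $O(a^3)$, and $\int|\delta|\le2$. This proves the first part of (3.4).

Since $\|\bar\delta\|^2=\|d\|^2\le A$, the range $a<|u|\le(1+\varepsilon)a$ contributes at most $C\varepsilon^{1/2}a^{5/2}$ to the second integral, for $\varepsilon\le1$. Letting $\varepsilon\to0$ gives the second part.

It follows that $\int|\bar\delta|\le Ca^{1/2}$ and $\int_{|x|>1}|d|=o(1)$. As $\int d=0$, we get $d_0=o(1)$. The rest of (3.5) follows from $\int x^2e_2=(8/45)^{1/2}$.

Let $m_1\equiv\int\bar\delta(u)\sin u\,du$. We have
$$|e^{itu}-1-it\sin u|\le C(1+t^2)\omega(u).$$
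Using this bound, (3.4), and Taylor's theorem on $|u|\le a$,
$$|\mathcal F\bar\delta(t)-itm_1+\tfrac12t^2m_2|\le Ca^{5/2}(1+t^2)\{\min(1,a|t|)+o(1)\}.$$
By (2.1) and dominated convergence,
$$\|\bar\delta*f+m_1f'-\tfrac12m_2f''\|=o(a^{5/2}).$$
Both $\|\bar\delta*f\|$ and $m_2$ are $O(a^{5/2})$, and hence so is $m_1$. This yields (3.7). It also yields (3.6), because $\int f'f''=0$. ∎

**Lemma 3.3.** *Expansion* (2.7) *holds uniformly over $\{B\le A\}$. Furthermore,*
$$\lim_{A\to\infty}\liminf_{n\to\infty}P\Big[\inf_{K\in\mathcal K:\,B(K)\ge A}n\{\Delta(K)-\Delta(K_0)\}\ge A/2\Big]=1.\tag{3.8}$$
*In particular* (2.8) *holds, and $\Delta(K_0)-\inf_{\mathcal K}\Delta=O_p(n^{-1})$.*

*Proof.* Expanding the square gives
$$\Delta(K)-\Delta(K_0)=2\int\delta\Psi+\|\delta*P_n\|^2,\qquad \Psi(u)\equiv n^{-1}\sum_i(K_0*P_n-f)(X_i+u).$$
Hoeffding's decomposition reads $\Psi=\psi+\xi_1+\xi_2$, where, with $b\equiv\beta K_0*f-f$,
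$$\xi_1(u)\equiv\nu_n\{b(\cdot+u)+b(\cdot-u)+f(\cdot-u)\},\qquad \xi_2(u)\equiv n^{-1}U_n\{K_0(u+\cdot)\}.$$
By (3.1), $\int\delta\psi=\int Ks$. We shall prove that, uniformly over $\{B\le A\}$,
$$\|\bar\delta*P_n\|^2=q(\bar\delta)+o_p(n^{-1}),\tag{3.9}$$
$$n\int\delta\xi_1=-\mu Z_{n1}+(\tfrac23)^{1/2}d_2Z_{n2}+o_p(1),\tag{3.10}$$
$$n\int\delta\xi_2=d_2Y_{n2}+\sum_{j\ge4}d_jY_{nj}+o_p(1).\tag{3.11}$$
Then (2.7) follows from (3.6) on completing the squares.

Let $\phi_n$ be the empirical characteristic function, $\eta\equiv\phi_n-\phi$, and $H(t)\equiv n^{-1}U_n(e^{it\cdot})$. Then $E|\eta(t)|^2\le n^{-1}$, $EH(t)^2\le2n^{-2}$, and
$$|\phi_n|^2-E|\phi_n|^2=2\beta\operatorname{Re}\{\eta(t)\phi(-t)\}+H(t).$$
The functions $a^{1/2}\min(1,|at|^{-1})$ converge weakly to zero in $L^2$, while $(1+t^2)|\phi|\in L^2$. Taking expectations, we find that
$$I_n\equiv\int a^{1/2}\min(1,|at|^{-1})(1+t^2)|\phi||\eta|\,dt=o_p(a^{5/2}).\tag{3.12}$$

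To prove (3.9), note first that (3.7) gives
$$\int|\mathcal F\bar\delta|^2|\phi||\eta|\le Ca^{5/2}I_n=o_p(n^{-1}).$$
Since $\mathcal F\bar\delta$ vanishes for $|t|>1/\ell$, the contribution of $H$ is $\iint\bar\delta(u)\bar\delta(v)\Gamma(u-v)\,du\,dv$, where
$$\Gamma(u)\equiv\frac1{2\pi}\int_{|t|\le1/\ell}e^{itu}H(t)\,dt=n^{-1}U_n\{g(u+\cdot)\},\qquad g(x)=\frac{\sin(x/\ell)}{\pi x}.$$
By (2.4), $E\Gamma(u)^2\le C/(n^2\ell)$ for each $u$. By the bound on $EH^2$, we have $E\|\Gamma\|^2\le C/(n^2\ell)$ and $E\sup|\Gamma|\le C/(n\ell)$.

Split $\bar\delta$ at $|u|=2a$. The inner part has $L^2$ norm $O(1)$, and by (3.4) the outer part has $L^1$ norm $O(a)$. Young's inequality bounds the double integral by
$$C\Big\{\int_{-4a}^{4a}|\Gamma|+a\|\Gamma\|+a^2\sup|\Gamma|\Big\}=O_p(n^{-1}a^{1/8}).$$
This proves (3.9).

For (3.10) we use $|\mathcal F\xi_1|\le C|\phi||\eta|$. This gives
$$\sup|\xi_1-\bar\xi_1|\le C\int\min(1,\ell^2t^2)|\phi||\eta|=O_p(\ell^{3/2}n^{-1/2})=o_p(n^{-1}),$$
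so we may replace $\delta$ by $\bar\delta$. Since $\xi_1'(0)=-\nu_n(f')$,
$$\int\bar\delta\xi_1=-m_1\nu_n(f')+\int\bar\delta\zeta,\qquad \zeta(u)\equiv\xi_1(u)-\xi_1(0)-\xi_1'(0)\sin u.$$
For $|u|\ge a$,
$$|e^{itu}-1-it\sin u|\le C\omega(u)\min\{1+t^2,\ (1+|t|)/a\}.$$
Fourier inversion then gives $|\zeta(u)|\le C\omega(u)a^{-1/2}I_n$. By (3.4) and (3.12), the range $|u|>2a$ contributes $o_p(n^{-1})$.

For $|u|\le2a$, Taylor's theorem in $L^2$ and the fact that $\|b''\|\to0$ give
$$\zeta(u)=\tfrac12u^2\nu_n(f'')+\nu_n(R_u),\qquad \sup_{|u|\le2a}\|R_u\|=o(a^2).$$
Thus $E\int_{-2a}^{2a}\nu_n(R_u)^2du=o(n^{-2})$, and the remainder is negligible by the Cauchy–Schwarz inequality. Now (3.10) follows from (3.4) and (3.5).

For (3.11), put
$$Y_n(x)\equiv U_n[\{k(x+\cdot)\}^{[a]}]=na^{1/2}\xi_2(ax).$$
This is an even function with Legendre coefficients $Y_{nj}$. We have
$$\sup|\xi_2|\le\int|\kappa||H|=O_p\{(na)^{-1}\}.$$
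Let $R\equiv\log n$. By (3.4), the mass of $|\delta|+|\bar\delta|$ on $|u|>Ra$ is $O(a/R^2)$. This range is therefore negligible in both integrals on the right of
$$\int\delta\xi_2=\int\bar\delta\xi_2+\int\delta(\xi_2-\bar\xi_2).\tag{3.13}$$

On $[-R,R]$ we use the inequality $\sup G^2\le(2R)^{-1}\int G^2+2\int|GG'|$. For Lipschitz $g$ with $g,g'\in L^2$, it combines with (2.4) to give
$$E\sup_{|x|\le R}U_n[\{g(x+\cdot)\}^{[a]}]^2\le C(\|g\|^2+R\|g\|\|g'\|).\tag{3.14}$$
For $g=k-k*\rho_{\ell/a}$, the Fourier bound of Lemma 3.1 gives $\|g\|^2\le C(\ell/a)^3$ and $\|g'\|^2\le C\ell/a$. Hence
$$n\sup_{|u|\le Ra}|\xi_2-\bar\xi_2|=O_p(R^{1/2}a^{1/4}),$$
and the last integral in (3.13) is negligible.

There remains $n\int\bar\delta\xi_2=\int dY_n$. By (3.4), and (3.14) with $g=k$, the range $1+\varepsilon<|x|\le R$ contributes $O_p(a^{1/2}R^{1/2})$. The contribution of $1<|x|\le1+\varepsilon$ is dominated, for all $K$ under consideration, by a single variable with mean square at most $CA\varepsilon$. Letting $\varepsilon\to0$ leaves $\int_{-1}^1dY_n+o_p(1)$. Since $d_0=o(1)$, this is (3.11).

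Finally, on $\{B=A\}$, relations (3.6) and (3.9)–(3.11) give
$$n\{\Delta(K)-\Delta(K_0)\}\ge A-2A^{1/2}(Z_{n1}^2+S_n^2+Q_n)^{1/2}-o_p(1).$$
The variable in parentheses is $O_p(1)$ by (2.4), and does not depend on $A$. If $B(K)>A$, the segment from $K_0$ to $K$ meets $\{B=A\}$. As $\Delta$ is convex, a positive lower bound on that set extends to $K$. This standard use of convexity (compare Pollard [14]) proves (3.8). The last two assertions follow from (3.8) and (2.7). ∎

**Lemma 3.4.** *The convergence* (2.5) *holds.*

*Proof.* We first show that the finite-dimensional distributions of $U_n(g^{[a]})$, $g\in L^2$, converge to those of $\theta^{1/2}W(g)$, jointly with the convergence of $(Z_{n1},Z_{n2})$ to $(Z_1,Z_2)$. By linearity, (2.4) and approximation in mean square, it suffices to treat
$$U_n(g^{[a]})+n^{-1/2}\sum_i\gamma(X_i),$$
where $g$ is even, bounded and compactly supported, and $\gamma$ is bounded with $E\gamma(X_1)=0$.

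Following Hall [7], write this as a sum of martingale differences
$$\sum_{j<i}L(X_i,X_j)+n^{-1/2}\gamma(X_i),\qquad L\equiv2n^{-1}(g^{[a]})^\circ.$$
The variance of the sum tends to $2\theta\|g\|^2+E\gamma(X_1)^2$, because $p$ is continuous and $p(0)=\theta$. We have
$$\sup|L|\le Cn^{-1}a^{-1/2},\qquad \sup_xE|L(x,X_1)|\le Cn^{-1}a^{1/2}.$$
Hence $G(x,y)\equiv E\{L(X_1,x)L(X_1,y)\}$ satisfies $|G|\le Cn^{-2}$ and $EG(X_1,X_2)^2\le Cn^{-4}a$.

The fourth moments of the differences sum to $O(n^{-2}a^{-1}+n^{-1})$. Their conditional variances sum to
$$\sum_i\sum_{j,j'<i}G(X_j,X_{j'})+2n^{-1/2}\sum_j(n-j)\int L(x,X_j)\gamma(x)f(x)\,dx+E\gamma(X_1)^2,$$
which has variance $O(a)$. For a martingale difference array, vanishing total fourth moment and convergence in probability of the total conditional variance to a constant imply asymptotic normality [8, Corollary 3.1]. This proves the claim.

Since $k*e_j\to J*e_j$ in $L^2$, the variables $Y_{nj}$ may be included. Moreover $E\int_{-1}^1\{Y_n^2+(Y_n')^2\}\le C$ by (2.4), so $Y_n$ is tight in $L^2[-1,1]$. The continuous mapping theorem completes the proof. ∎

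**Lemma 3.5.** *$\Delta$ has unique minimisers $\hat K_0$ on $\mathcal K^-$ and $\hat K_s$ on the even members of $\mathcal K^-$. The minima equal the infima over $\mathcal K$ and $\mathcal K_s$, and both minimisers lie in $\mathcal K$ with probability tending to one. Moreover,*
$$n\{\Delta(K_0)-\Delta(\hat K_0)\}\ge Z_{n1}^2+\tfrac35S_n^2+Q_n-o_p(1),$$
*and the same holds for $\hat K_s$ with $Z_{n1}^2$ omitted.*

*Proof.* For $K\ge0$ we have $\|K*P_n\|^2\ge n^{-1}\|K\|^2$. Thus $\Delta$ is coercive on $\mathcal K^-$. It is also continuous and strictly convex, so the minimisers exist and are unique. Missing mass can be added with arbitrarily small $L^2$ norm, so the infima agree.

Let $\hat K$ be either minimiser. The projection inequality and Lemma 3.3 give
$$\|(\hat K-K_0)*P_n\|^2\le\Delta(K_0)-\Delta(\hat K)=O_p(n^{-1}).$$
Since $\sup|\xi_1+\xi_2|=O_p(n^{-1/2})$,
$$\int(\hat K*P_n)(\hat K*P_n-f)=\int K_0\Psi+O_p(n^{-1/2})=\lambda_n+O_p(a^{5/2}).$$
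This is negative with probability tending to one. On that event, multiplying $\hat K$ by a constant slightly greater than one reduces $\Delta$, and so $\int\hat K=1$.

For the last assertion, fix a real number $m$ and an even $g\in C_c^\infty(-1,1)$ with $\int g=0$. Choose an odd $g_0\in C_c^\infty(-1,1)$ with $15^{1/2}\|f'\|\int xg_0=\|f''\|$, and take
$$\delta=g^{[a]}+ma\,g_0^{[a]}.$$
For large $n$, the function $K=K_0+\delta$ lies in $\mathcal K$ and $\int Ks=0$. Also $|\mathcal F\delta(t)|\le Ca^{5/2}(1+t^2)$, which gives $nq(\delta)=O(1)$ and, by dominated convergence, $nq(\delta-\bar\delta)\to0$. Therefore $B(K)=O(1)$ and $N(K)=o_p(1)$, while $d\to g$ in $L^2$ and $\mu\to m$.

Such functions $g$ are dense among the even elements of $L^2[-1,1]$ with zero integral. By tightness, given $\varepsilon>0$ there are finitely many pairs $(g,m)$ such that, with probability at least $1-\varepsilon$, one of them is within $\varepsilon$ of $(D_n,Z_{n1})$. Apply (2.7) to these pairs and let $\varepsilon\to0$. For $\hat K_s$, take $m=0$. ∎

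**Lemma 3.6.** *Under* (2.2) *we have $n\{M(J_a)-M(K_0)\}=O(1)$, and the left side of* (2.11) *is $O_p(1)$ uniformly for bounded $y$. Under* (2.3), *expansions* (2.11) *and* (2.12) *hold uniformly for bounded $y$.*

*Proof.* Put
$$\epsilon_a\equiv a^3+\int t^4\min(1,a^2t^2)|\phi|^2dt.$$
Summing over dyadic ranges shows that $\epsilon_a$ is $O(a^{1/2})$ under (2.2) and $o(a^{1/2})$ under (2.3). For $|u|\le2a$,
$$\big|(1-\cos tu)\{1-\mathcal FJ(at)\}-\tfrac1{20}u^2a^2t^4\big|\le Ca^4t^4\min(1,a^2t^2).$$
On this interval, half the gradient of $M$ at $J_a$ is therefore
$$\text{constant}+\frac3{4na}\max(1,u^2/a^2)+O(a^4\epsilon_a).$$
The middle term is least on the support of $J_a$, so its integral against $K_0-J_a$ is nonnegative. Hence
$$M(J_a)-M(K_0)\le Ca^{9/2}\epsilon_a\|K_0-J_a\|-n^{-1}\|K_0-J_a\|^2\le C\epsilon_a^2/(na).$$
By (2.6), both $nq(J_a-K_0)$ and $n\int J_as$ are $O(1)$ under (2.2), and $o(1)$ under (2.3).

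For $\frac12\le h/a\le2$, Lemma 3.1 shows that $n\int J_hs$ lies between two constant multiples of $a^{-1}(h/a-x_n)_+^3$. Since $h(y)/a=1+O(a^{1/2})$, the estimates for $n\int J_as$ extend to $n\int J_{h(y)}s$, uniformly for bounded $y$.

The definition of $h(y)$ gives $\partial J_{h(y)}/\partial y=a^{1/2}(e_2)_{h(y)}$. Thus, for $K=J_{h(y)}$,
$$\delta=(J_a-K_0)+ye_2^{[a]}+\int_0^yr_z\,dz,\qquad r_z\equiv a^{1/2}\{(e_2)_{h(z)}-(e_2)_a\}.\tag{3.15}$$
Uniformly for bounded $z$, we have $\|r_z\|\to0$ and $|\mathcal Fr_z(t)|\le Ca^3t^2$. Hence $nq(r_z)\to0$. By Minkowski's inequality, the last term of (3.15), convolved with $P_n$, has norm $o_p(n^{-1/2})$ uniformly in $y$. Also $nq(e_2^{[a]})=O(1)$ and $nq(e_2^{[a]}-\overline{e_2^{[a]}})\to0$.

It follows that under (2.2), $B(K)=O(1)$ and $N(K)=O_p(1)$ uniformly in $y$. Under (2.3) we have in addition $N(K)=o_p(1)$ and $\|d-ye_2\|\to0$. As $\mu=0$, both assertions about (2.11) follow from (2.7).

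For even $K$, Hoeffding's decomposition gives
$$CV(K)=\Delta(K)-\theta-2\Lambda(K),\qquad \Lambda(K)\equiv\nu_n(K*f)+(n-1)^{-1}U_n(K).\tag{3.16}$$
Here $\Lambda$ is linear, and $E\{n\Lambda(g)\}^2\le Cnq(g)$. Furthermore $n^{1/2}e_2^{[a]}*f\to(\frac23)^{1/2}f''/\|f''\|$ in $L^2$. By (3.15),
$$n\Lambda(J_{h(y)}-J_a)=yT_n+o_p(1)$$
uniformly for bounded $y$, and (2.12) follows. ∎

**Lemma 3.7.** *Under* (2.2), *both $\hat h_0$ and $\hat h_c$ equal $a\{1+O_p(a^{1/2})\}$.*

*Proof.* Define the increasing function
$$\Theta(h)\equiv\int_a^h\{v^{-1/2}+n^{1/2}\min(v^2,v^{-1/2})\}\,\frac{dv}v.$$
We claim that $nq(J_h-J_a)\ge c\,\Theta(h)^2$ for all $h>0$. If $h\le2a$, then
$$|\Theta(h)|\le C|h^{-1/2}-a^{-1/2}|\le C\|J_h-J_a\|.$$
If $h>2a$, then $\Theta(h)\le Cn^{1/2}\omega(h)$, while $\mathcal FJ(at)-\mathcal FJ(ht)\ge c\,\omega(h)$ on $[t_0/2,t_0]$. The claim follows in both cases. By (2.6) and Lemma 3.6,
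$$n\{M(J_h)-M(J_a)\}\ge c\,\Theta(h)^2-C.\tag{3.17}$$

Let $\chi(h)$ be either $\Delta(J_h)$ or $CV(J_h)$, minus its mean. For even $K$,
$$\Delta(K)-M(K)=n^{-1}U_n(K*K)+2\nu_n\{(\beta K*K-K)*f\}.$$
With (3.16), this expresses $\chi(h)$ as a combination, with bounded coefficients, of $n^{-1}U_n(g_h)$ and $\nu_n(g_h*f)$ for $g=J$ and $g=J*J$.

In each case $h\,\partial g_h/\partial h=-\{(xg)'\}_h$, and $(xg)'$ is bounded, even and compactly supported, with zero integral. So $\chi$ is locally absolutely continuous, and (2.4) gives $nE|\chi'(h)|\le C\Theta'(h)$. Consequently
$$E\sup_{h:\,|\Theta(h)|\le r}n|\chi(h)-\chi(a)|\le Cr.$$
Apply Markov's inequality and (3.17) on each set $\{2^jr<|\Theta|\le2^{j+1}r\}$, $j\ge0$, and sum. For large $r$, the probability that the minimiser has $|\Theta|>r$ is at most $C/r$. The lemma follows because $|\Theta(h)|\ge2|h^{-1/2}-a^{-1/2}|$. ∎

**Lemma 3.8.** *If $\Delta(J_{\hat h_0})\le\Delta(K_0)+O_p(n^{-1})$, then* (2.2) *holds.*

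*Proof.* By (2.8) there are a constant $A$ and non-random windows $h_n$ with $B(J_{h_n})\le A$ for all large $n$. Taking $t=1/a$ in (3.7) gives $\mathcal FJ(h_n/a)\to\mathcal FJ(1)$. As $\mathcal FJ$ is strictly decreasing on $[0,1]$, eventually $h_n>a/2$.

Let $\gamma$ be the third derivative of a smooth probability density supported in $[0,\frac14]$, and put $g\equiv\gamma*\check\gamma$. Then $\mathcal F\gamma$ has no zero in $[1,2]$, and $g$ is orthogonal to quadratics. Hence $\int J_{h_n}g^{[a]}=0$, and by (2.10),
$$\int K_0\,g^{[a]}=-\int\delta g^{[a]}=O(1).$$
Since $w\ge c$ on $[1/a,2/a]$, formula (3.3) gives $\int_{1/a}^{2/a}|\phi|^2\le Ca^{9/2}$. The ratio of successive values of $a$ tends to one, so $\int_t^{2t}|\phi|^2=O(t^{-9/2})$. Summing over dyadic intervals gives (2.2). ∎

The last proof combines Assouad's argument [1] with the random-sign perturbations familiar from the estimation of quadratic functionals [3].

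**Lemma 3.9.** *Given $\tilde K_n$ and $\Omega$, there is a density of the kind described in Theorem* 2.4 *for which $B(\tilde K_n)$ is not bounded in probability.*

*Proof.* We may assume $\Omega\ge1$. Let $F_0$ be a smooth, compactly supported density with $F_0\ge\frac12$ on $[0,1]$. We shall take
$$f=F_0+\sum_{r\ge1}F_r,$$
where $F_r$ is smooth and supported in $[0,1]$, has zero integral, and is bounded together with its first two derivatives by $2^{-r-2}$. Every such $f$ is a $C^2$ density with $f\ge\frac14$ on $[0,1]$. Moreover $a\ge c_0n^{-1/5}$, for some $c_0\in(0,1]$ not depending on $f$.

Fix a nonzero smooth function $\gamma$ supported in $[0,c_0/2]$. Let $\gamma_j$ be the multiple of $\{\gamma(x)\cos t_jx\}'''$ for which $\|\gamma_j*\gamma_j\|=1$. Its Fourier transform is concentrated near $\pm t_j$. If $t_1$ is large and $t_j$ increases fast enough, then for all $j$,
$$\|\gamma_j\|\le C_0,\qquad\sum_{j'\ne j}\|\gamma_{j'}*\gamma_j\|\le\tfrac1{20},\qquad\sup_t\min(1,t^{-2})|\mathcal F\gamma_j(t)|^2\le\varepsilon_0.\tag{3.18}$$
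Here $C_0$ depends only on $\gamma$, and $\varepsilon_0$ may be taken as small as we please.

Stage $r$ of the construction uses an integer $m_r$, the sample size $n=m_r^5$, and the scale $\alpha=1/m_r$. For $\tau_{rj}\in\{0,1\}$ and $\sigma_{rji}=\pm1$, put
$$F_r\equiv\sum_{j=1}^r\tau_{rj}F_{rj},\qquad F_{rj}(x)\equiv\alpha^{9/4}\sum_{i=0}^{m_r-1}\sigma_{rji}\,\gamma_j(x/\alpha-i).$$
Let $C_r$ denote constants not depending on $m_r$ or on the $\tau$'s and $\sigma$'s. The $C^2$ norm of $F_r$ is at most $C_r\alpha^{1/4}$, and
$$t^{9/4}\Big(\int_{|v|>t}|\mathcal FF_r|^2\Big)^{1/2}\le C_r\min\{1,(\alpha t)^{9/4}\}.$$
For large $m_r$, the first bound is below $2^{-r-2}$ and the second is below $2^{-r}\Omega(t)^{1/2}$ for all $t\ge1$. Every member of the family then has the required smoothness.

We next show that $K_0$ determines the $\tau_{rj}$. At stage $r$, for $j\le r$, define the seminorm
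$$|F|_j\equiv\alpha^{-9/4}\|F*(\gamma_j)_\alpha\|.$$
Disjointness of supports gives $|F_{rj'}|_j=\|\gamma_{j'}*\gamma_j\|$. The earlier stages, including $F_0$, have seminorm at most $C_r\alpha^{3/4}$, since $\gamma_j$ is a third derivative. A later stage $r'$ has seminorm at most $C_0^2r'(m_r/m_{r'})^{9/4}$. If the $m_r$ increase fast enough, we therefore have, throughout the family,
$$|f-\tau_{rj}F_{rj}|_j\le\tfrac1{10}.$$

Put $g_j\equiv\gamma_j*\check\gamma_j$. We also require of the $m_r$ that $\alpha^{1/4}\max_{j\le r}\sup|g_j'|\to0$. Now fix $f$ and let $r$ be large. By (3.3), $\int K_0g_j^{[\alpha]}=[f]_j^2$, where
$$[F]_j^2\equiv\frac{\alpha^{-9/2}}{2\pi}\int w(t)|\mathcal FF(t)|^2|\mathcal F\gamma_j(\alpha t)|^2dt\le2|F|_j^2.$$
Lemma 3.1 gives $|w(t)-1|\le|\mathcal FJ(at)|+o(1)$ uniformly in $t$. By (3.18),
$$[F_{rj}]_j^2\ge1-C_1\varepsilon_0-o(1)$$
uniformly in $j\le r$, where $C_1$ depends only on $c_0$ and $C_0$. We take $\varepsilon_0$ so small at the outset that $[F_{rj}]_j\ge0.9$ for large $r$. The triangle inequality then yields
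$$\int K_0g_j^{[\alpha]}>\tfrac12\ \text{ if }\tau_{rj}=1,\qquad\int K_0g_j^{[\alpha]}<\tfrac1{10}\ \text{ if }\tau_{rj}=0.$$

Estimate $\tau_{rj}$ by the indicator of $\{\int\tilde K_ng_j^{[\alpha]}>\frac3{10}\}$, and let $\mathcal N_r$ be the number of errors among $j\le r$. With $\delta=\tilde K_n-K_0$, each error forces $|\int\delta g_j^{[\alpha]}|\ge\frac15$. By (2.10), it forces $|\int\bar\delta g_j^{[\alpha]}|\ge\frac1{10}$. The Gram matrix of the $g_j^{[\alpha]}$ has entries $\|\gamma_j*\gamma_{j'}\|^2$, and so has norm at most 2. For each $f$ and all large $r$, therefore,
$$B(\tilde K_n)\ge\|\bar\delta\|^2\ge\mathcal N_r/200.\tag{3.19}$$

Finally, let all the $\tau$'s and $\sigma$'s be independent and uniformly distributed. Condition on all of them except $\tau_{rj}$ and $(\sigma_{rji})_i$, and put $F\equiv f-\tau_{rj}F_{rj}$. Let $\mathcal L$ be the likelihood ratio of the sample under $\tau_{rj}=1$, averaged over the signs, relative to $\tau_{rj}=0$. With $\sigma'$ an independent copy of the signs, and
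$$\varrho_i\equiv\alpha^{9/2}\int\frac{\gamma_j(x/\alpha-i)^2}{F(x)}\,dx\le4C_0^2\alpha^{11/2},$$
we have
$$E_F\mathcal L^2=E\Big(1+\sum_i\sigma_i\sigma_i'\varrho_i\Big)^n\le\exp\Big(\tfrac12n^2\sum_i\varrho_i^2\Big)\le\exp(8C_0^4).$$
The two error probabilities of any test sum to at least $E_F\min(1,\mathcal L)$. By the Paley–Zygmund inequality, this is at least $1/(8E_F\mathcal L^2)$.

Hence $E\mathcal N_r\ge2c_1r$, for some $c_1>0$ depending only on $C_0$. As $\mathcal N_r\le r$, we get $P(\mathcal N_r\ge c_1r)\ge c_1$ under the joint law of density and sample. By the reverse Fatou lemma, some $f$ in the family satisfies
$$\limsup_{r\to\infty}P_f(\mathcal N_r\ge c_1r)\ge c_1.$$
For this $f$ the lemma follows from (3.19). ∎

## References

1. Assouad, P.: Deux remarques sur l'estimation. C. R. Acad. Sci. Paris Sér. I **296**, 1021–1024 (1983)
2. Bartlett, M.S.: Statistical estimation of density functions. Sankhyā Ser. A **25**, 245–254 (1963)
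3. Bickel, P.J., Ritov, Y.: Estimating integrated squared density derivatives: sharp best order of convergence estimates. Sankhyā Ser. A **50**, 381–393 (1988)
4. Bowman, A.W.: An alternative method of cross-validation for the smoothing of density estimates. Biometrika **71**, 353–360 (1984)
5. Dalelane, C.: Exact oracle inequality for a sharp adaptive kernel density estimator. arXiv:math/0504382 (2005)
6. Epanechnikov, V.A.: Non-parametric estimation of a multivariate probability density. Theory Probab. Appl. **14**, 153–158 (1969)
7. Hall, P.: Central limit theorem for integrated square error of multivariate nonparametric density estimators. J. Multivariate Anal. **14**, 1–16 (1984)
8. Hall, P., Heyde, C.C.: Martingale limit theory and its application. New York: Academic Press 1980
9. Hall, P., Johnstone, I.: Empirical functionals and efficient smoothing parameter selection. J. R. Stat. Soc. Ser. B **54**, 475–530 (1992)
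10. Hall, P., Marron, J.S.: Extent to which least-squares cross-validation minimises integrated square error in nonparametric density estimation. Probab. Th. Rel. Fields **74**, 567–581 (1987)
11. Hall, P., Marron, J.S.: On the amount of noise inherent in bandwidth selection for a kernel density estimator. Ann. Stat. **15**, 163–181 (1987)
12. Hall, P., Marron, J.S.: Lower bounds for bandwidth selection in density estimation. Probab. Th. Rel. Fields **90**, 149–173 (1991)
13. Lerasle, M., Magalhães, N., Reynaud-Bouret, P.: Optimal kernel selection for density estimation. arXiv:1511.02112 (2015)
14. Pollard, D.: Asymptotics for least absolute deviation regression estimators. Econometric Theory **7**, 186–199 (1991)
15. Rigollet, P.: Adaptive density estimation using the blockwise Stein method. Bernoulli **12**, 351–370 (2006)
16. Rudemo, M.: Empirical choice of histograms and kernel density estimators. Scand. J. Stat. **9**, 65–78 (1982)
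17. Stone, C.J.: An asymptotically optimal window selection rule for kernel density estimates. Ann. Stat. **12**, 1285–1297 (1984)
18. Watson, G.S., Leadbetter, M.R.: On the estimation of the probability density, I. Ann. Math. Stat. **34**, 480–491 (1963)
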